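\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gau}{\mathsf{Gauss}}
\newcommand{\LC}{\mathsf{LC}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\nlab}{n^{*}_{\mathrm{lab}}}

\begin{document}

\title{How Much Data Does a Bias Audit Need?\\
A Five-Sixths Law for Detectability\\ When Neutral Text Is Arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bias audit tests whether a demographic label is independent of a model's $d$-dimensional representations. In a realistic corpus only a fraction $\alpha$ of the texts is marked by the label, and little is known about the rest. We determine, up to logarithmic factors, the sample size of a conclusive audit when the neutral texts have an arbitrary unknown distribution and the marked classes are Gaussian with unknown means and unknown common covariance. The result covers every purity, separation and dimension. At fixed separation the answer is $\widetilde\Theta(d/\alpha+d^{5/6}/\alpha^{2})$. The exponent $5/6$ lies strictly between the $1/2$ of classical mean testing and the $1$ needed to learn a probe. We also prove that: (i) the same law holds for linearly separable classes of which one is log-concave; (ii) at low purity, unlabeled text removes the term $d/\alpha$ and no other term of the full formula; (iii) with no shape assumption, perfectly separable classes require $d^{1-o(1)}/\alpha^{2}$ samples; and (iv) polynomial statistics of degree up to $d/16$ require order $\sqrt d/\alpha^{4}$ samples. A single audit attains the $5/6$ law without knowing the purity or the separation, and its level is valid in finite samples for every representation law. Its main ingredient is a container theorem. From $\widetilde O(d/\alpha)$ samples of any distribution, one can list regions so that a hidden log-concave component of weight $\alpha$ has half its mass in a region where the whole distribution is anti-concentrated along the unknown direction of interest.
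\end{abstract}

\begin{IEEEkeywords}
Bias auditing, linear probes, minimax testing, list-decodable learning, benign label noise, log-concave distributions.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{uppose} an auditor expects that, if a language model encodes an attribute, a hyperplane will separate the texts that reveal it. Most of her corpus is about something else. She does not know the hyperplane, which texts are informative, or how the others are distributed. Her probe finds nothing. How large must the corpus be before this counts as evidence about the model?

Hai and Li \cite{haili} posed this as a question of statistical power. In their model a fraction $\alpha$ of the texts, called marked, comes from two Gaussian clusters at Mahalanobis distance $s$. The neutral texts form a third cluster with the same covariance, centered at the midpoint. For small $s$ they find that testing the held-out AUC of the optimal probe takes about $1/(\alpha s)^{2}$ samples.

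An auditor has neither the optimal probe nor a model of neutral text. The measurements in \cite{haili} show that both matter: trained probes fall short of the predicted boundary, and the neutral center lies up to about $17$ standard deviations from the midpoint. The unknown direction alone has a classical price, a factor $\sqrt d$ once the covariance is learned. We show that unknown neutral text changes the exponent, and we find the new one (Table~\ref{tab:summary}).

\begin{table}[h]
\centering
\caption{Samples needed for a conclusive audit. All distributions are unknown to the auditor.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Neutral text & Marked classes & Budget & Source\\
\midrule
midpoint Gaussian & Gaussian, fixed $s$ & $O(d+d^{1/2}/\alpha^{2})$ & whitening and a mean test\\
arbitrary & Gaussian, fixed $s$ & $\widetilde\Theta(d/\alpha+d^{5/6}/\alpha^{2})$ & Theorem~\ref{thm:frontier}\\
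arbitrary & separable, one log-concave & $\widetilde\Theta(d/\alpha+d^{5/6}/\alpha^{2})$ & Corollary~\ref{cor:lc}\\
arbitrary & separable & $d^{1-o(1)}/\alpha^{2}$ & Theorem~\ref{thm:free}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{What the theory says}
\emph{(1) The frontier (Theorem~\ref{thm:frontier}).} Neutral text can make the pooled distribution exactly Gaussian while the marked texts occupy a slab of relative width $1/r$. An auditor then has two natural options. Comparing class means costs $\sqrt d\,r^{2}/\alpha^{2}$ samples, because the mean gap shrinks with the slab. Searching over all slabs costs about $d/(r\alpha^{2})$, because a thin slab excludes most of the noise. The costs meet at $r=d^{1/6}$, where both equal $d^{5/6}/\alpha^{2}$. We prove that no audit does better on this example.

\emph{(2) An optimal audit (Theorems~\ref{thm:audit} and~\ref{thm:container}).} The harder statement is that no neutral distribution is worse. It may have heavy tails, decoy clusters, or atoms on hyperplanes, and any of these can defeat both options at once. We restore the trade-off by cutting out regions of representation space using unlabeled data. The audit does not need to learn a probe. Learning its direction takes order $d/\alpha^{2}$ samples by Fano's inequality, since even in the model of \cite{haili} a sample carries $O(\alpha^{2})$ nats about it at fixed $s$.

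\emph{(3) Shape matters (Theorem~\ref{thm:free}).} Perfect separation of the marked classes does not by itself allow a polynomial saving over $d/\alpha^2$.

\emph{(4) Polynomial statistics (Theorem~\ref{thm:degree}).} Statistics that are polynomials in the representations pay $\alpha^{-4}$, where the optimal audit pays $\alpha^{-2}$.

\subsection{Contributions}
\begin{itemize}
\item The minimax budget for Gaussian marked classes and arbitrary neutral text, for all $(\alpha,s,d)$, up to logarithmic factors.
\item A container theorem for log-concave components of arbitrary distributions. It uses a number of samples nearly linear in $d$ and no bound on any condition number.
\item Lower bounds that identify the role of the shape assumption and the cost of using polynomial statistics.
\end{itemize}

\section{Related Work}

\subsection{Probing and the power of audits}
Linear probes and their controls are surveyed in \cite{belinkov}. The purity model and the question studied here come from \cite{haili}. Shihab et al.\ \cite{shihab} study the power of benchmark-contamination audits for a probe fixed in advance. We optimize over all audits, with the direction unknown.

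\subsection{Testing with fewer samples than learning}
Quadratic statistics test a high-dimensional mean at the rate $\sqrt d$ \cite{bai,chenqin}. Related savings hold for testing Gaussian halfspaces \cite{balcan} and for estimating the performance of the best linear predictor \cite{kong}. Kong and Valiant \cite{kong} also show that unrestricted covariance forces $\Omega(d)$ samples, a precursor of our term $d/\alpha$.

The closest result in spirit is that of Canonne et al.\ \cite{canonne}, who determine the complexity of Gaussian mean testing with identity covariance and a small fraction of adversarial outliers. Our contamination may be almost the whole sample, and the covariance is unknown. Testing remains possible because both classes share the contamination.

\subsection{Halfspaces with benign noise}
In our alternatives, $\E[Y\mid X]$ agrees in sign with an affine function but may vanish. This is benign, or general Massart, noise, whose learning complexity under Gaussian marginals is studied in \cite{dkktz}. We study detection against pure noise. Our lower bounds use the hidden-direction construction of \cite{dks17}, the polynomial embeddings used for computational hardness in \cite{daniely,dkmassart}, and the low-degree method \cite{kwb}. We are not aware of an earlier appearance of the exponent $5/6$ in these problems.

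\subsection{List decoding and stability}
Branching into overlapping subsets, one of which keeps the inliers, is the multifilter idea of \cite{dks18}. Ivkov and Kothari \cite{ivkov} use anti-concentration to list-decode a Gaussian covariance within a factor $\mathrm{poly}(1/\alpha)$, efficiently, from $d^{\mathrm{poly}(1/\alpha)}$ samples; see also \cite{dklpp}. They note that a polynomial ambiguity in scale is unavoidable. We leave the scale unresolved and prove that, whatever its value, some test benefits.

Our covering lemma uses the exponential mechanism \cite{mt}, applied to set cover in \cite{gupta}, and the fact that privacy implies generalization \cite{dwork}. Building covers from perceptron updates follows \cite{zhang}. The word ``container'' is borrowed from combinatorics \cite{bms,st}.

\section{Problem Setup and Preliminaries}

\subsection{Auditing task}
A text has a representation $X\in\R^{d}$ and a uniform label $Y\in\{\pm1\}$. Write $P$ for the law of $X$ and $\eta(x)=\E[Y\mid X=x]$. A \emph{null law} is any law with $Y$ independent of $X$.

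An audit is a randomized test that sees $n$ labeled samples and $N$ unlabeled samples, all independent. It is \emph{conclusive} for a class of laws if it rejects with probability at most $0.05$ under every null law and at least $0.9$ under every law in the class. The \emph{budget} $n^{*}$ is the least $n$ that admits a conclusive audit with $N=0$. The \emph{label budget} $\nlab$ is the least $n$ that admits one for some $N$.

\subsection{Generative model}
\begin{assumption}[Arbitrary neutral text]\label{ass:model}
Given $Y=y$, the law of $X$ is $\alpha M_{y}+(1-\alpha)Q$, where $\alpha\in(0,1]$ and $Q$ is any probability measure on $\R^{d}$.
\end{assumption}
We consider three classes of marked laws $M_\pm$.
\begin{itemize}
\item $\Gau(\alpha,s)$: $M_{\pm}=\N(\mu_{\pm},\Sigma)$ with $\Sigma\succ0$ and $(\mu_+-\mu_-)^{\top}\Sigma^{-1}(\mu_+-\mu_-)=s^{2}$.
\item $\Sep(\alpha)$: $M_{+}$ and $M_{-}$ are carried by the two open sides of a hyperplane.
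\item $\LC(\alpha)$: the laws in $\Sep(\alpha)$ for which $M_{+}$ has a log-concave density.
\end{itemize}

\subsection{Notation}
Put $\tau=\min\{s,1\}$, $\gamma=\max\{s,1\}$, $D=d+1$, and
\begin{equation}\label{eq:psi}
\Psi(\alpha)=\max\Big\{1,\ \min\Big\{\frac{\sqrt d}{\alpha^{2}\gamma^{2}},\ \frac{d^{5/6}}{\gamma^{2/3}},\ \frac d\gamma\Big\}\Big\}.
\end{equation}
The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Theta$ hide a fixed power of $\log(2d/(\alpha\tau))$, with $\tau=1$ when $s$ is absent. A \emph{slab} is the preimage of a closed interval under an affine function. Inequalities between measures are setwise.

\subsection{Standard tools}
\begin{itemize}
\item[F1.] \cite{lv} If $f$ is nonconstant affine and $X$ has a log-concave density, then $Z=f(X)$ has one too. If $Z$ has mean $\mu$ and standard deviation $\sigma$, its density is at most $1/\sigma$, $\Prob(Z\ge\mu)\ge1/e$, and $\Prob(|Z-\mu|>t\sigma)\le e^{1-t}$.
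\item[F2.] \cite{ab} A class of VC dimension $V$ has at most $(m+1)^{V}$ traces on $m$ points. For $m\ge 2$ i.i.d.\ points, with probability $1-\delta$, all empirical frequencies are accurate to $C\sqrt{(V+\log(1/\delta))/m}$, and every set in the class that misses the sample has probability at most $C(V\log m+\log(1/\delta))/m$. Slabs, and symmetric differences of two slabs, have $V\le Cd$.
\item[F3.] \cite{bst} Let $\xi_1,\dots,\xi_m$ be i.i.d.\ in the Euclidean unit ball and let $\theta>0$. With probability $1-\delta$, every unit vector $u$ with $\min_i\langle u,\xi_i\rangle\ge\theta$ has $\Prob(\langle u,\xi\rangle<0)\le C(\theta^{-2}\log^{2}m+\log(1/\delta))/m$.
\item[F4.] \cite{kw} If a compact set $\K$ spans $\R^{D}$, there is a probability $\pi$ on at most $D^{2}$ of its points such that $W=\sum_u\pi(u)uu^{\top}$ is invertible and $u^{\top}W^{-1}u\le D$ on $\K$.
\item[F5.] \cite{tropp} The average of $m$ i.i.d.\ positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $b$ lies between $I/2$ and $2I$, except with probability $2De^{-m/(8b)}$.
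\item[F6.] \cite{od} A polynomial $S$ of degree two in independent uniform signs satisfies $\|S\|_{p}\le(p-1)\|S\|_{2}$ for $p\ge2$.
\end{itemize}

\section{Theory}
The proofs are in Appendices~\ref{app:container}--\ref{app:free}.

\subsection{The detectability frontier}
\begin{theorem}[Minimax budget]\label{thm:frontier}
For all $d\ge1$, $\alpha\in(0,1]$ and $s>0$,
\begin{equation}\label{eq:frontier}
n^{*}\big(\Gau(\alpha,s)\big)=\widetilde\Theta\Big(\frac d\alpha+\frac{\Psi(\alpha)}{\alpha^{2}\tau^{2}}\Big).
\end{equation}
If $\alpha\gamma\le1/4$, then also $\nlab(\Gau(\alpha,s))=\widetilde\Theta\big(\Psi(\alpha)/(\alpha\tau)^{2}\big)$. Both lower bounds hold without logarithmic loss.
\end{theorem}

The weighted AM--GM inequality gives $d^{5/6}s^{-2/3}\le d\alpha+\sqrt d/(\alpha s)^{2}$. So for $s\ge1$ the rate in \eqref{eq:frontier} simplifies to
\begin{equation}\label{eq:simple}
\frac d\alpha+\frac1{\alpha^{2}}\Big(1+\min\Big\{\frac{d^{5/6}}{s^{2/3}},\ \frac ds\Big\}\Big).
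\end{equation}
The AUC of the optimal probe saturates at constant $s$ \cite{haili}. The coefficient of $\alpha^{-2}$ in \eqref{eq:simple} keeps falling: as $s^{-2/3}$ until $s=\sqrt d$, and then as $s^{-1}$ until $s=d$.

\begin{corollary}[The five-sixths law beyond Gaussians]\label{cor:lc}
For all $d$ and $\alpha$, $n^{*}(\LC(\alpha))=\widetilde\Theta(d/\alpha+d^{5/6}/\alpha^{2})$.
\end{corollary}

\subsection{One audit attains the frontier}
The upper bounds use only the following property.

\begin{definition}[Signal]\label{def:signal}
A law has an \emph{$(a,s)$-signal} if there are a nonconstant affine $\ell$ and a probability $M$ with log-concave density, supported in $H=\{\gamma\le\ell\le\gamma+1\}$, such that
\[
\eta\,\ell\ge0\ \ P\text{-a.s.},\qquad P\ge aM,\qquad \eta P\ge a\tau M\ \text{ on }H .
\]
\end{definition}

\begin{lemma}\label{lem:signal}
Every law in $\Gau(\alpha,s)$ has an $(\alpha/50,s)$-signal. Every law in $\LC(\alpha)$ has an $(\alpha/50,1)$-signal.
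\end{lemma}

The definition also allows neutral laws $Q_\pm$ that depend on the label, provided $Q_{+}-Q_{-}$ has the sign of $\ell$. Stereotype leakage of this aligned kind does not weaken the next guarantee.

\begin{theorem}[Adaptive audit]\label{thm:audit}
Let $\lambda=\log(3+N+n)$. There is an audit, depending only on $d,N,n$, that rejects with probability at most $0.05$ under every null law. It rejects with probability at least $0.9$ under every law with an $(a,s)$-signal, provided
\[
N\ge C\lambda^{5}\,\frac da\qquad\text{and}\qquad n\ge C\lambda^{16}\,\frac{\Psi(a)}{a^{2}\tau^{2}} .
\]
\end{theorem}

The audit first runs the following procedure on the unlabeled samples.

\begin{theorem}[Containers]\label{thm:container}
Let $m\ge\max\{3,D\}$ and $L=\log m$. There is a randomized procedure that takes $4m\lceil2L\rceil$ samples from an unknown $P$ and lists at most $e^{CL^{2}}$ pairs $(A,\psi)$, with $A\subset\R^{d}$ Borel and $\psi:\R^{d}\to\R^{D}$ affine. It has the following guarantee.

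Suppose $P\ge aM$ and $m\ge CdL^{4}/a$, where $M$ has a log-concave probability density supported in $H=\{\gamma\le\ell\le\gamma+1\}$, $\ell$ is nonconstant affine, and $\gamma\ge1$. With probability at least $0.99$, some listed pair and some $r\ge1$ satisfy
\begin{itemize}
\item[C1.] $M(A)\ge1/2$;
\item[C2.] $P(A\cap H)\le CL^{5}/r$;
\item[C3.] $P(A\cap\{|\ell-\gamma|>r\})\le a/4$;
\item[C4.] $\int_{A}\psi\psi^{\top}dP\preceq I$, and $\ell=\langle v,\psi\rangle$ for some $v$ with $\|v\|\le CL^{2}(r+\gamma)$.
\end{itemize}
\end{theorem}

The point is that the same $r$ appears in C2 and C4. If the container is narrow along $\ell$, a mean test in the coordinates $\psi$ is powerful. If it is wide, the slab $H$ holds little of its mass, and a search over slabs is powerful. An arbitrary $P$ can be wide along $\ell$ and also heavy on $H$. The container rules this out.

\subsection{Separability alone gives no polynomial saving}
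\begin{theorem}[Distribution-free budget]\label{thm:free}
For every $\epsilon>0$ there is $c_{\epsilon}>0$ such that, for all $d$ and $\alpha$,
\[
c_{\epsilon}\,\frac{d^{1-\epsilon}}{\alpha^{2}}\le n^{*}\big(\Sep(\alpha)\big)\le C\,\frac d{\alpha^{2}} .
\]
\end{theorem}
Every law in $\Sep(\alpha)$ has a linear probe with AUC $1$ on marked text. The hard examples place polynomial images of a low-dimensional Gaussian in many coordinate blocks.

\subsection{Polynomial statistics pay the fourth power of purity}
\begin{theorem}[Quartic law]\label{thm:degree}
Let $\alpha\gamma\le1/4$. There are a null law and a prior on $\Gau(\alpha,s)$ with the following property. Let $\E_0$ and $\E_1$ denote expectation under the null law and under the prior mixture. Suppose $n\le\epsilon\sqrt d/(\alpha^{4}s^{2})$ with $\epsilon\le1$, and let $N$ be arbitrary. If, for each label vector, $T$ is a polynomial of degree at most $d/16$ in the coordinates of all the samples, then
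\[
|\E_{1}T-\E_{0}T|\le C\sqrt{\epsilon\,\operatorname{Var}_{0}T}.
\]
\end{theorem}
This covers mean-difference statistics and polynomial-kernel statistics within the degree bound. At $s=1$ and $\alpha\ll d^{-1/6}$, the threshold $\sqrt d/\alpha^{4}$ exceeds $d^{5/6}/\alpha^{2}$ by the factor $(d^{1/6}\alpha)^{-2}$.

\section{Discussion}

\subsection{Guidelines for practitioners}
\emph{(1) Report the assumptions behind a null result.} The rows of Table~\ref{tab:summary} differ by powers of $d$, so purity and effect size do not determine a budget on their own. \emph{(2) Do not size an audit from counterfactual performance alone.} That performance depends only on $M_\pm$, while our lower bounds come from $Q$. \emph{(3) Enrich the corpus when possible.} Unlabeled text pays only for the term $d/\alpha$. Raising the purity reduces every term.

\subsection{Limitations}
The results are worst-case rates, and we make no empirical claim that real neutral text is worst-case. The logarithmic factors are large and have not been optimized. The optimal audit is not computationally efficient. Theorem~\ref{thm:degree} suggests that this is inherent but does not prove it for all algorithms. We assume balanced labels. For $\alpha\gamma>1/4$ we determine the budget but not the label budget. The factor $d^{o(1)}$ in Theorem~\ref{thm:free} remains open.

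\section{Conclusion}
When nothing is assumed about neutral text, a null audit still becomes informative at a finite sample size. For Gaussian marked classes at fixed separation, and for separable log-concave ones, that size is $\widetilde\Theta(d/\alpha+d^{5/6}/\alpha^{2})$. At low purity this is polynomially more than a mean test needs with Gaussian neutral text, and polynomially less than learning the probe. The saving comes from the shape of the marked classes, and it is lost when only separability is assumed.

\appendices

\section{Proof of Theorem~\ref{thm:container}}\label{app:container}
The procedure deletes heavy slabs and heavy tails. If a deletion would harm $M$, the affine function that defines it lets us pass to a region with much less $P$-mass and almost the same $M$-mass. This can happen only $O(L)$ times. The deleted set is a union of many pieces, so we show that it generalizes by a stability argument.

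\subsection{A stable covering lemma}
\begin{lemma}\label{lem:cover}
Let $\mathcal E$ be a finite indexed family of Borel sets with prices $p(E)>0$ such that $\sum_{E}e^{-p(E)}\le1$. From $m$ samples of $P$ one can select a random subfamily $\mathcal S$ whose total price $p(\mathcal S)$ is at most $2m$ with probability at least $1-e^{1-m}$, and such that for each $E\in\mathcal E$,
\[
\E\,P\Big(E\setminus\bigcup\mathcal S\Big)\le e^{2}\,\frac{2p(E)+1}{m}.
\]
\end{lemma}
\begin{proof}
Given the sample $x$, let $U_{x}(\mathcal S)$ count the sample points outside $\bigcup\mathcal S$. Draw $\mathcal S$ from the law
\[
\nu_{x}(\mathcal S)\propto\exp\big(-U_{x}(\mathcal S)-2p(\mathcal S)\big).
\]
The empty family has weight $e^{-m}$. The families of price above $2m$ have total weight at most $e^{-2m}\prod_{E}(1+e^{-p(E)})\le e^{1-2m}$. This proves the first claim.

Fix $E$, and let $V(\mathcal S)$ count the sample points in $E\setminus\bigcup\mathcal S$. If $V(\mathcal S)\ge2p(E)+t$ with $t\ge0$, then $E\notin\mathcal S$, and adding $E$ multiplies the weight by at least $e^{t}$. Adding $E$ is injective on such families. Hence $\nu_{x}(V\ge2p(E)+t)\le e^{-t}$, and $\E V\le2p(E)+1$.

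Let $x'$ be $x$ with $x_{i}$ replaced by an independent copy. Since $|U_{x}-U_{x'}|\le1$, we have $\nu_{x'}\le e^{2}\nu_{x}$. Therefore
\[
\E\,P\Big(E\setminus\bigcup\mathcal S\Big)=\Prob_{\mathcal S\sim\nu_{x'}}\Big(x_{i}\in E\setminus\bigcup\mathcal S\Big)\le e^{2}\,\Prob_{\mathcal S\sim\nu_{x}}\Big(x_{i}\in E\setminus\bigcup\mathcal S\Big).
\]
Averaging over $i$ bounds the left side by $e^{2}\E V/m$.
\end{proof}

\subsection{The procedure}
Set $T=\lceil2L\rceil\le3L$ and $R=200L^{2}$. We grow a tree of regions with root $\R^{d}$. Each depth $0,\dots,T-1$ has four batches of $m$ fresh samples, shared by all nodes at that depth. Nodes at depth $T$ are not processed. All deterministic choices below are from semialgebraic families and can be made measurably. A node $\Omega$ is processed as follows.

\emph{Step 1 (scale).} Take the points of batch~1 that lie in $\Omega$, with multiplicity. If there are none, stop. If a hyperplane contains at least half of them, make $\Omega$ minus that hyperplane the only child, and stop.

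Otherwise let $\K$ be the set of affine $f$ with $|f|\le1$ on at least half of these points. Call $f\in\K$ \emph{standard} if no closed interval of length less than $2$ contains at least half of its values on these points. Any half of the points affinely spans $\R^{d}$. So, identifying $f$ with its coefficient vector, $\K$ is a compact spanning subset of $\R^{D}$. It contains the constant function $1$. Take $\pi$ and $W$ from F4, and put
\[
\phi(x)=R^{-1}W^{1/2}(x,1),\qquad B=\{x:\ |f(x)|\le R\text{ for all }f\in\operatorname{supp}\pi\}.
\]
Then $\|\phi\|\le1$ on $B$, and each $f\in\K$ can be written as
\begin{equation}\label{eq:vf}
f=R\,\langle v_{f},\phi\rangle,\qquad\|v_{f}\|^{2}\le D .
\end{equation}

\emph{Step 2 (filters).} Use batch~2 to build a priced family $\mathcal E$ with two kinds of sets. Here $C_1$ is a large constant.

For each integer $0\le j\le\lceil\log_{2}m\rceil$, consider the slabs $\{f\in I\}$ with $f$ standard and $I$ of length $2^{-j}$. Keep one for each trace on the batch. These are the \emph{slab filters} of level $j$. Their price is $C_{1}DL+256Lm2^{-j}$.

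For each $t\in\{1,2,4,\dots\}$ with $t\le\sqrt D$, partition $\K$ as follows. Given $f$, start from $u=0$. While some batch point $x\in B$ has $|\langle v_{f}-u,\phi(x)\rangle|>t$, take the first one and add $\pm t\phi(x)$ to $u$, with the sign of that inner product. Each update lowers $\|v_{f}-u\|^{2}$ by at least $t^{2}$. So the final $u$ takes at most $(2m+1)^{D/t^{2}}\le e^{2DL/t^{2}}$ values. Group the functions by this value and keep one representative $f'$ from each group. The sets $\{|f'|>R\}$ are the \emph{tail filters} of level $t$. Their price is $C_{1}DL/t^{2}$. Each $f$ and its representative satisfy
\begin{equation}\label{eq:close}
|f-f'|\le2tR\quad\text{on the points of batch 2 in }B.
\end{equation}

There are $O(L)$ levels, and each slab level has at most $m^{CD}$ filters by F2. Hence $\sum_Ee^{-p(E)}\le1$ if $C_{1}$ is large enough. Every price is at least $1$.

\emph{Step 3 (deletion).} Apply Lemma~\ref{lem:cover} to batch~3. If $p(\mathcal S)>2m$, stop. Otherwise put $A=(\Omega\cap B)\setminus\bigcup\mathcal S$.

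\emph{Step 4 (whitening).} Let $\widehat G$ be $I/D$ plus the average of $\one_{A}\phi\phi^{\top}$ over batch~4. Add $(A,\psi)$ to the list, with $\psi=(2\widehat G)^{-1/2}\phi$.

\emph{Step 5 (branching).} Call $f$ \emph{selected} if it lies in $\operatorname{supp}\pi$ or defines a filter in $\mathcal S$. For each selected $f$, create the child $\Omega\cap\{|f|>1\}$. If $f$ is standard, also create the children $\Omega\cap\{|f-i/2|\le1/2\}$ for the integers $|i|\le3$.

A node has at most $8(D^{2}+2m)\le24m^{2}$ children. So the list always has at most $e^{CL^{2}}$ entries.

\subsection{A path that follows $M$}
Let $\epsilon=1/(12L)$. Start at the root. While the current node $\Omega$ has a child $\Omega'$ with $M(\Omega\setminus\Omega')\le\epsilon$, move to the first such child. Every node on this path has $M(\Omega)\ge1-T\epsilon\ge3/4$, and so $P(\Omega)\ge3a/4$. The node reached at a given depth is independent of the batches at that depth.

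Condition on such a node. If it passes Step~1, let $[z-\omega,z+\omega]$ be a shortest interval containing at least half of the values of $\ell$ on the batch-1 points in $\Omega$. Then $\omega>0$, and $f_{*}=(\ell-z)/\omega$ is standard. Put $q=C_2DL^{3}/m$ for a large constant $C_2$. The hypothesis on $m$ lets us assume that $m$ is large and that $q\le a/(4L)$.

We claim that the following hold, whenever the relevant step is reached, except with probability $10^{-3}/L$.
\begin{itemize}
\item[G1.] Batch 1 meets $\Omega$, and every child $\Omega'$ has $P(\Omega')\le0.6\,P(\Omega)$.
\item[G2.] $p(\mathcal S)\le2m$.
\item[G3.] $P(A\cap\{|f_{*}|>4tR\})\le q/t^{2}$ at every tail level $t$.
\item[G4.] $P(A\cap H)\le q+CL^{3}/\omega$.
\item[G5.] $G/2\preceq\widehat G\preceq2G$, where $G=I/D+\int_{A}\phi\phi^{\top}dP$.
\end{itemize}

For G1, a Chernoff bound and F2 show that, except with probability $2/m$, at least $am/2$ points fall in $\Omega$ and they estimate $P(\cdot\mid\Omega)$ on all slabs within $0.1$. Each child is cut from $\Omega$ by a slab or its complement, and contains at most half of these points.

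Statement G2 follows from Lemma~\ref{lem:cover}. For G5, condition on the first three batches and apply F5 to the matrices $G^{-1/2}(I/D+\one_A\phi\phi^{\top})G^{-1/2}$, whose norms are at most $D+1$. Each of G2 and G5 fails with probability at most $1/m$.

For G3, let $f'$ represent $f_{*}$ at level $t$. Apply F3 to batch~2, with $\xi=(\one_{B}\phi,1)/\sqrt2$ and the two vectors $(\pm(v_{f_*}-v_{f'}),3t)$. By \eqref{eq:vf} and \eqref{eq:close}, their normalized margins are at least $t/\sqrt{26D}$. So, except with probability $1/m$,
\[
P\big(B\cap\{|f_{*}-f'|>3tR\}\big)\le CDL^{2}/(t^{2}m).
\]
Outside this set, $B\cap\{|f_{*}|>4tR\}$ lies in the tail filter $\{|f'|>R\}$.

For G4 we may assume $\omega\ge1$. Let $j$ be the largest slab level with $2^{-j}\ge1/\omega$. Then $2^{-j}\le2/\omega+1/m$, and $H\subset\{f_{*}\in I\}$ for an interval $I$ of length $2^{-j}$. By F2, except with probability $1/m$, this slab differs from the level-$j$ filter with the same trace by $P$-mass at most $CDL/m$.

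We have named at most $2L+1$ filters, all determined before batch~3 is read. By Lemma~\ref{lem:cover} and Markov's inequality, each such $E$ has $P(A\cap E)\le CL^{2}p(E)/m$, except with probability $10^{-4}L^{-2}$. Substituting the prices gives G3 and G4. The total failure probability is at most $3\cdot10^{-4}/L+CL/m$, which proves the claim.

Thus, with probability at least $0.99$, G1--G5 hold along the whole path. The path cannot reach depth $T$, because $0.6^{T}\le1/m<3a/4$. It cannot end in the hyperplane case of Step~1, because $M$ has a density. So it ends at a node $\Omega$ that lists a pair $(A,\psi)$ and all of whose children lose more than $\epsilon$ of the mass of $M$.

\subsection{The last node gives a container}
\emph{Proof of C1.} Let $f$ be selected and nonconstant, with mean $\mu$ and standard deviation $\sigma$ under $M$. Its first child was not taken, so $M(|f|\le1)>\epsilon$. Since $e^{1-4L}\le\epsilon$, F1 gives
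\[
\sigma\le24L,\qquad|\mu|\le1+4L\sigma .
\]
Hence $|\mu|+(3L+1)\sigma\le R$, and $M(|f|>R)\le m^{-3}$. This bound is trivial for constant $f\in\K$. Restricting to $B$ and deleting the tail filters in $\mathcal S$ therefore costs $M$-mass at most $(D^{2}+2m)m^{-3}\le1/8$.

Suppose a selected standard $f$ had $\sigma\le1/(16L)$. Then $|\mu|\le5/4$ and $M(|f-\mu|>1/4)\le\epsilon$. The child with $i/2$ nearest to $\mu$ would lose at most $\epsilon$, a contradiction. So by F1 the density of $f$ under $M$ is at most $16L$. A level-$j$ slab filter $E\in\mathcal S$ thus has $M(E)\le16L2^{-j}\le p(E)/(16m)$. By G2 these filters cost at most $1/8$ in total. Hence $M(A)\ge3/4-1/8-1/8=1/2$.

\emph{Proof of C2 and C3.} By C1, $P(A\cap H)\ge a/2\ge2q$. So G4 gives $P(A\cap H)\le CL^{3}/\omega$. Also, G3 with $t=1$ shows that $H$ meets $\{|f_{*}|\le4R\}$, so $|z-\gamma|\le4R\omega+1$. Put
\[
r=8R\omega+1 .
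\]
Then $rP(A\cap H)\le CRL^3+1\le CL^{5}$, which is C2. Moreover $\{|\ell-\gamma|>r\}\subset\{|f_{*}|>4R\}$, so G3 gives C3.

\emph{Proof of C4.} On $B$ we have $|f_{*}|\le R\sqrt D$ by \eqref{eq:vf}. Summing G3 over the at most $2L$ tail levels gives
\[
\int_{A}f_{*}^{2}\,dP\le16R^{2}+\sum_{t}(8tR)^{2}\frac q{t^{2}}\le CR^{2}.
\]
Since $\ell=\omega f_{*}+z$, we get $\int_{A}\ell^{2}dP\le C(r+\gamma)^{2}$. Applying \eqref{eq:vf} to $f_{*}$ and to the constant $1$ gives $\ell=\langle u,\phi\rangle$ with
\[
\|u\|^{2}/D\le R^{2}(\omega+|z|)^{2}\le CL^{4}(r+\gamma)^{2}.
\]
Put $v=(2\widehat G)^{1/2}u$. Then $\ell=\langle v,\psi\rangle$, and G5 gives
\[
\|v\|^{2}\le4u^{\top}Gu=4\Big(\int_A\ell^2dP+\|u\|^2/D\Big)\le CL^{4}(r+\gamma)^{2}.
\]
Finally, $\int_{A}\phi\phi^{\top}dP\preceq G\preceq2\widehat G$ gives $\int_{A}\psi\psi^{\top}dP\preceq I$. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

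\subsection{Proof of Lemma~\ref{lem:signal}}
Under Assumption~\ref{ass:model}, $\eta P=\frac\alpha2(M_{+}-M_{-})$ and $P\ge\frac\alpha2M_{+}$. In both cases we take $M=M_{+}(\cdot\mid H)$, which is log-concave.

For $\Gau(\alpha,s)$, let $\ell=\frac2s\log(dM_{+}/dM_{-})$. It is affine, it satisfies $\eta\ell\ge0$, and its law under $M_{+}$ is $\N(s,4)$. Since $0\le\gamma-s\le1$, we have $M_{+}(H)\ge\Prob(\frac12\le\N(0,1)\le1)>1/7$. On $H$ we have $1-dM_{-}/dM_{+}\ge1-e^{-s/2}\ge\tau/3$. So $P\ge\alpha M/14$, and $\eta P\ge\alpha\tau M/42$ on $H$.

For $\LC(\alpha)$, let $\ell$ be a separating affine function, with mean $\mu>0$ under $M_{+}$. By F1 and Markov's inequality, $M_{+}(\mu\le\ell\le4\mu)\ge1/e-1/4>1/10$. So one of $[\mu,2\mu]$ and $[2\mu,4\mu]$ has probability above $1/20$. Rescale $\ell$ to make that interval $[1,2]$. Since $M_{-}(H)=0$, Definition~\ref{def:signal} holds with $a=\alpha/40$ and $s=1$. \qed

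\subsection{Proof of Theorem~\ref{thm:audit}}
Let $m$ be the largest integer with $4m\lceil2\log m\rceil\le N$. If $m<\max\{3,D\}$, accept. Otherwise run Theorem~\ref{thm:container} on the unlabeled samples. For a set $F$, let $n_{F}$ be the number of labeled points in $F$ and let $S_{F}$ be the sum of their labels. For a listed pair $(A,\psi)$, put $K_{ij}=\one_{A}(X_{i})\one_{A}(X_{j})\langle\psi(X_{i}),\psi(X_{j})\rangle$. Reject if, for some listed pair, one of the following holds:
\begin{itemize}
\item[T1.] $S_{A}>C_{3}\lambda\sqrt{n_{A}}$;
\item[T2.] $S_{A\cap F}>C_{3}\lambda\sqrt{d\,n_{A\cap F}}$ for some slab $F$;
\item[T3.] $\sum_{i\ne j}Y_{i}Y_{j}K_{ij}>C_{3}\lambda^{2}\big(\sum_{i\ne j}K_{ij}^{2}\big)^{1/2}$.
\end{itemize}

\emph{Level.} Under a null law, condition on the list and on all representations. The labels are then independent uniform signs. There are at most $e^{C\lambda^{2}}$ pairs and at most $e^{Cd\lambda}$ slab traces. Use Hoeffding's inequality for T1 and T2, and F6 with $p=C\lambda^{2}$ and Markov's inequality for T3. A union bound gives level $0.05$ if $C_{3}$ is large enough.

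\emph{Power of the tests.} Now suppose there is an $(a,s)$-signal. The hypothesis on $N$ gives $m\ge CdL^{4}/a$, and $L\le\lambda$. Condition on a list that contains a pair satisfying C1--C4. The labeled sample is independent of this pair.

For a fixed set $F$, the sum $S_{F}$ has mean $n\int_{F}\eta\,dP$ and variance at most $nP(F)$, and $\E n_F=nP(F)$. Let $\theta\ge1$. By Chebyshev's and Markov's inequalities, $S_{F}>\theta\sqrt{n_{F}}$ with probability at least $0.98$ whenever
\begin{equation}\label{eq:setpower}
\sqrt n\int_{F}\eta\,dP\ge C\theta\sqrt{P(F)}>0 .
\end{equation}

For T3, put $\beta=\int_{A}\eta\psi\,dP$. The vectors $Y_{i}\one_{A}(X_i)\psi(X_{i})$ have mean $\beta$ and, by C4, second-moment matrix at most $I$. So the statistic has mean $n(n-1)\|\beta\|^{2}$ and variance at most $4n^{3}\|\beta\|^{2}+2n^{2}D$. Also $\E\sum_{i\ne j}K_{ij}^{2}\le n^{2}D$. Hence T3 rejects with probability at least $0.98$ whenever
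\begin{equation}\label{eq:quadpower}
n\|\beta\|^{2}\ge C\lambda^{2}\sqrt d .
\end{equation}

\emph{One of the tests succeeds.} Write $u=na^{2}\tau^{2}$. By C1, $\int_{A\cap H}\eta\,dP\ge a\tau/2$.

Suppose $r<\gamma$. Then $\gamma>1$, so $\tau=1$. By C3, $P(A\cap\{\ell\le0\})\le a/4$. Since $\eta\ge0$ on $\{\ell>0\}$, we get $\int_{A}\eta\,dP\ge a/4$. By \eqref{eq:setpower}, T1 succeeds if $u\ge C\lambda^{2}$.

Suppose $r\ge\gamma$. By C2 and \eqref{eq:setpower} applied to $A\cap H$,
\begin{equation}\label{eq:two}
\text{T2 succeeds if }\ u\ge C\lambda^{7}d/r .
\end{equation}
Since $\eta\ell\ge0$, we have $\langle v,\beta\rangle=\int_{A}\eta\ell\,dP\ge\gamma a\tau/2$. So C4 gives $\|\beta\|\ge c\gamma a\tau/(\lambda^{2}r)$, and by \eqref{eq:quadpower},
\begin{equation}\label{eq:three}
\text{T3 succeeds if }\ u\ge C\lambda^{6}\sqrt d\,r^{2}/\gamma^{2}.
\end{equation}
From $P(A\cap H)\ge a/2$ and C2 we have $r\le C\lambda^{5}/a$. Therefore
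\[
\frac{\sqrt d\,r^{2}}{\gamma^{2}}\le C\lambda^{10}\frac{\sqrt d}{a^{2}\gamma^{2}},\qquad
\Big(\frac dr\Big)^{2/3}\Big(\frac{\sqrt d\,r^{2}}{\gamma^{2}}\Big)^{1/3}=\frac{d^{5/6}}{\gamma^{2/3}},\qquad
\frac dr\le\frac d\gamma .
\]
Whichever term attains the minimum in \eqref{eq:psi}, the condition $u\ge C\lambda^{16}\Psi(a)$ implies \eqref{eq:two} or \eqref{eq:three}. The total power is at least $0.99\cdot0.98>0.9$. \qed

\medskip
Lemma~\ref{lem:signal} and Theorem~\ref{thm:audit} give the upper bounds in Theorem~\ref{thm:frontier} and Corollary~\ref{cor:lc}, since $\Psi(\alpha/50)\le2500\,\Psi(\alpha)$. When no unlabeled samples are supplied, discard the labels of $N$ samples.

\section{Proofs of the Gaussian and Log-Concave Lower Bounds}\label{app:lower}
We compare a null law with a mixture of alternatives. If the likelihood ratio of the samples has second moment at most $2$ under the null law, the total variation distance is at most $1/2$. A conclusive audit needs distance at least $0.85$.

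\subsection{A hidden direction}
Let $w,w'$ be independent uniform unit vectors and let $\rho=\langle w,w'\rangle$. The odd moments of $\rho$ vanish, and its even moments are at most those of $\N(0,1/d)$. In particular $\E e^{d\rho^{2}/4}\le\sqrt2$.

For $\delta\in(0,1]$ put $\mu=\delta s/2$, $b=1-\delta^{2}$, and
\[
M_{\pm}^{w}=\N(\pm\mu w,\ I-b\,ww^{\top}).
\]
These laws have Mahalanobis separation $s$. Their densities relative to $P_{0}=\N(0,I)$ are $g_{\pm}(\langle w,x\rangle)$, where
\[
g_{\pm}(t)=\delta^{-1}\exp\Big(\frac{t^{2}}2-\frac{(t\mp\mu)^{2}}{2\delta^{2}}\Big).
\]
For standard normals $U,V$ with correlation $\rho$, a Gaussian integral gives
\begin{equation}\label{eq:mehler}
\kappa_{\pm}(\rho):=\E\,g_{+}(U)g_{\pm}(V)=\E\,g_{-}(U)g_{\mp}(V)
=\frac1{\sqrt{1-b^{2}\rho^{2}}}\exp\Big(\frac{\mu^{2}(\pm\rho-b\rho^{2})}{1-b^{2}\rho^{2}}\Big).
\end{equation}

\subsection{Lower bounds in Theorem~\ref{thm:frontier}}
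\emph{Step 1 (neutral text hides the slab).} Assume $\alpha\gamma\le1/4$, and take $\delta\in[2\alpha,1/(2\gamma)]$. Then $\mu\le1/4$ and $g_{\pm}\le\delta^{-1}e^{\mu^{2}/(2b)}\le2/\delta\le1/\alpha$. Hence
\[
Q^{w}=\frac{P_{0}-\alpha(M_{+}^{w}+M_{-}^{w})/2}{1-\alpha}
\]
is a probability measure. With this neutral law, $X\sim P_{0}$ for every $w$, so unlabeled samples carry no information. Moreover $\eta(x)=\alpha f(\langle w,x\rangle)$ with $f=(g_{+}-g_{-})/2$.

Against the null law with marginal $P_0$, the likelihood ratio is $\Lambda_{w}=\prod_{i\le n}(1+\alpha Y_{i}f(\langle w,X_{i}\rangle))$. It satisfies $\E_0\Lambda_w\Lambda_{w'}=(1+\alpha^{2}\kappa(\rho))^{n}$, where
\[
\kappa(\rho)=\E f(U)f(V)=\frac{\kappa_+(\rho)-\kappa_-(\rho)}2
=\frac{\exp\big(-\frac{b\mu^{2}\rho^{2}}{1-b^{2}\rho^{2}}\big)}{\sqrt{1-b^{2}\rho^{2}}}\,\sinh\frac{\mu^{2}\rho}{1-b^{2}\rho^{2}} .
\]
Since $\mu\le1/4$, this formula gives
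\begin{equation}\label{eq:small}
|\kappa(\rho)|\le2\mu^2|\rho|\le\delta^{2}s^{2}|\rho|\qquad\text{for }|\rho|\le1/2 .
\end{equation}
For the other values of $\rho$, put $y=\mu^{2}/(1-b^{2})$. As $1-b^{2}\ge\delta^{2}$, we have $y\le s^{2}/4$ and $\delta^{2}y\le1/16$. By Cauchy--Schwarz,
\[
|\kappa(\rho)|\le\kappa(1)\le\delta^{-1}e^{\delta^{2}y}\,\frac{1-e^{-2y}}2\le\frac{\tau^{2}}\delta .
\]
So $|\kappa(\rho)|\le\delta^{2}s^{2}|\rho|+4\tau^{2}\rho^{2}/\delta$ for all $\rho$. Recall that $s=\tau\gamma$, and suppose
\begin{equation}\label{eq:lbcond}
n\alpha^{2}\tau^{2}\le\frac1{20}\min\Big\{\frac{\sqrt d}{\delta^{2}\gamma^{2}},\ d\delta\Big\}.
\end{equation}
Then $n\alpha^{2}|\kappa(\rho)|\le(\sqrt d|\rho|+4d\rho^{2})/20\le1/20+d\rho^{2}/4$. The second moment of $\E_w\Lambda_w$ is thus at most $e^{1/20}\sqrt2<2$.

Choose $\delta$ to be the point of $[2\alpha,1/(2\gamma)]$ nearest to $d^{-1/6}\gamma^{-2/3}$. The minimum in \eqref{eq:lbcond} then equals one of $\sqrt d/(2\alpha\gamma)^{2}$, $d^{5/6}\gamma^{-2/3}$ and $d/(2\gamma)$. Each is at least a quarter of the minimum in \eqref{eq:psi}.

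\emph{Step 2 (a known direction).} Fix $w$, and take $\delta=1$ and $Q=(M_{+}^w+M_{-}^w)/2$. Then $\eta(x)=\alpha\tanh(s\langle w,x\rangle/2)$, so $\E\eta^{2}\le\alpha^{2}\tau^{2}$. Against the null law with the same marginal, the second moment is at most $\exp(n\alpha^{2}\tau^{2})$. Hence $\nlab\ge c/(\alpha\tau)^{2}$ for all parameters. With Step~1, this gives $n^*\ge\nlab\ge c\Psi(\alpha)/(\alpha\tau)^{2}$ when $\alpha\gamma\le1/4$.

\emph{Step 3 (too few marked texts).} Let $N=0$ and $Q=P_{0}$, and use the null law with marginal $P_0$. Reveal to the audit which samples are marked. Under the null law, reveal an independent set of indices with the same distribution. Given that $j$ samples are marked, the second moment is $\E\kappa_{+}(\rho)^{j}$, which is $1$ for $j=0$.

The exponent in \eqref{eq:mehler} for $\kappa_+$ equals $\mu^2\rho/(1+b\rho)$, so $\kappa_{+}(\rho)\le e^{\mu^{2}}(1-\rho^{2})^{-1/2}$. If $1\le j\le d/10$, then $d\ge10$, the density of $\rho$ is proportional to $(1-\rho^{2})^{(d-3)/2}$, and
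\[
\E(1-\rho^{2})^{-j/2}=\frac{\Gamma(\frac d2)\,\Gamma(\frac{d-j-1}2)}{\Gamma(\frac{d-1}2)\,\Gamma(\frac{d-j}2)}\le\sqrt{\frac{d-1}{d-j-2}}\le\sqrt{\frac{10}7}.
\]
Here we used $\sqrt{x-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$. Choose $\delta$ so small that $e^{d\mu^{2}}\le3/2$. The second moment is then at most $2$ for every $j\le d/10$. If $n\le d/(100\alpha)$, then $j>d/10$ has probability at most $0.1$, and the total variation distance is at most $0.6$. So $n^{*}\ge d/(100\alpha)$.

\emph{Step 4 (the case $\alpha\gamma>1/4$).} If $s\ge1$, then $d/(\alpha^{2}\gamma)\le4d/\alpha$, so Steps 2 and 3 suffice. If $s<1$, then $\alpha>1/4$ and $\Psi(\alpha)/(\alpha\tau)^{2}\le256\sqrt d/s^{2}$. Repeat Step~3 with $\delta=1$. For every $j\le n$ the second moment is $\E e^{js^{2}\rho/4}\le\exp(n^{2}s^{4}/(32d))$. So $n^{*}\ge\sqrt d/s^{2}$. \qed

\subsection{Lower bound in Corollary~\ref{cor:lc}}
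Take $s=C\sqrt{\log(2d/\alpha)}$ in the constructions above, and condition each marked Gaussian on its own side of the hyperplane $w^\perp$. The resulting laws lie in $\LC(\alpha)$. For $n\le2d/\alpha^{2}$, conditioning changes the law of the sample by at most $ne^{-s^{2}/8}\le0.1$ in total variation. All the distances above therefore stay at most $0.7$. By \eqref{eq:simple},
\begin{equation}\label{eq:lclower}
n^{*}(\LC(\alpha))\ge c\Big(\frac d\alpha+\frac{d^{5/6}}{\alpha^{2}\sqrt{\log(2d/\alpha)}}\Big).
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:degree}}
Use Step~1 with $\delta=2\alpha$. Expanding $f$ in Hermite polynomials gives
\[
(1+\alpha^{2}\kappa(\rho))^{n}=\sum_{j\ge0}c_{j}\rho^{j},\qquad c_0=1,\quad c_j\ge0 .
\]
The components of $\Lambda_{w}$ and $\Lambda_{w'}$ of Hermite degree $j$ in the representations have inner product $c_{j}\rho^{j}$. The statistic $T$ is orthogonal to all components of degree above $d/16$. By Cauchy--Schwarz,
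\[
|\E_{1}T-\E_{0}T|^{2}\le\operatorname{Var}_{0}T\sum_{1\le j\le d/16}c_{j}\,\E\rho^{j}.
\]
For $j$ in this range put $x=2\sqrt{j/d}\le1/2$. By \eqref{eq:small}, $c_{j}x^{j}\le\exp(4n\alpha^{4}s^{2}x)-1\le e^{8\epsilon\sqrt j}-1$. Also $\E\rho^{j}\le(j/d)^{j/2}=(x/2)^{j}$. The sum is therefore at most $\sum_{j\ge1}2^{-j}(e^{8\epsilon\sqrt j}-1)\le C\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
\emph{Upper bound.} Under a law in $\Sep(\alpha)$, a separating function $\ell$ has $\E[Y\operatorname{sign}\ell(X)]=\alpha$. Under a null law every halfspace has correlation $0$ with $Y$. By F2, $Cd/\alpha^{2}$ samples estimate all these correlations within $\alpha/3$, with probability $0.95$.

\emph{Parameters.} Fix an integer $k\ge1$. We prove $n^*\ge c_{k}d^{1-1/(4k+2)}/\alpha^{2}$, where constants with subscript $k$ depend only on $k$. Put
\[
K=8k+4,\qquad d_{0}=\binom{K+k}k,\qquad J=\lfloor d/d_{0}\rfloor .
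\]
Taking two point masses for $M_{\pm}$ and their average for $Q$ gives $|\eta|=\alpha$, and hence $n^{*}\ge c/\alpha^{2}$. This settles the case $J=0$. Otherwise put $\delta=J^{-1/(4k+2)}/(k+1)$. If $\delta<5\alpha$, then \eqref{eq:lclower} gives $n^{*}\ge cd/\alpha\ge cd\delta/(5\alpha^{2})$, which suffices. So assume $\delta\ge5\alpha$.

\emph{Construction.} Draw a block index $i$ uniformly from $\{1,\dots,J\}$ and, independently, $Z\sim\N(0,I_{K})$. Let $X$ contain the $d_0$ monomials in $Z$ of degree at most $k$ in its $i$th block of coordinates, and zeros elsewhere. Then $X$ determines $(i,Z)$. Call its law $P$. Let $\varphi$ be the standard normal density, and define
\[
\nu(t)=\frac1{2^{k}\delta}\sum_{j=0}^{k}(-1)^{j}\binom kj\one\{j\delta<t<(j+1)\delta\},\qquad f=\nu/\varphi .
\]
The function $\nu$ is supported in $[0,1]$, with $\int\nu=0$ and $\int|\nu|=1$. Also $|f|\le5/\delta$.

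Draw independent uniform signs $\sigma_{1},\dots,\sigma_J$ and uniform unit vectors $v_{1},\dots,v_J\in\R^{K}$, and set
\[
\eta(X)=\alpha\,\sigma_{i}f(\langle v_{i},Z\rangle)\in[-1,1].
\]
This law satisfies Assumption~\ref{ass:model} with $M_{\pm}=2\max\{\pm\eta,0\}P/\alpha$ and $Q=(1-|\eta|)P/(1-\alpha)$. The function $\sigma_{i}\prod_{j=1}^{k}(j\delta-\langle v_{i},Z\rangle)$ is linear in $X$, and it has the strict sign of $\eta$ wherever $\eta\ne0$. So the law lies in $\Sep(\alpha)$.

\emph{Correlations.} For standard normals $U,V$ with correlation $\rho$, let $h(\rho)=\E f(U)f(V)$. Then $|h|\le\E f(U)^2\le5/\delta$. For $|\rho|<1$,
\[
h(\rho)=\iint\nu(x)\nu(y)F_{\rho}(x,y)\,dx\,dy,\qquad
F_{\rho}(x,y)=\frac1{\sqrt{1-\rho^{2}}}\exp\Big(\frac{y^{2}}2-\frac{(y-\rho x)^{2}}{2(1-\rho^{2})}\Big).
\]
Up to a factor $\pm2^{-k}$, integration against $\nu$ averages a $k$th finite difference with step $\delta$. On $[0,1]^{2}$ the exponent in $F_\rho$ is at most $1/2$, and it is a quadratic whose derivatives are at most $C/(1-\rho^{2})$ in absolute value. Hence
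\[
|h(\rho)|\le\delta^{2k}\sup_{[0,1]^{2}}|\partial_{x}^{k}\partial_{y}^{k}F_{\rho}|\le C_{k}\delta^{2k}(1-\rho^{2})^{-2k-1/2}.
\]
The inner product $\rho$ of two independent uniform unit vectors in $\R^{K}$ has density proportional to $(1-\rho^{2})^{4k+1/2}$. It follows that $\E h(\rho)^{2}\le C_{k}\delta^{4k}$.

\emph{Second moment.} Compare with the null law with marginal $P$. Let $u=n\alpha^{2}/J$, and suppose $u\le\delta/5$, so that $|uh|\le1$. With primes denoting an independent copy of the parameters, the second moment equals
\[
\E\Big(1+\frac{\alpha^{2}}J\sum_{i\le J}\sigma_{i}\sigma_{i}'\,h(\langle v_{i},v_{i}'\rangle)\Big)^{n}
\le\big(\E\cosh(uh(\rho))\big)^{J}\le\exp\big(C_{k}Ju^{2}\delta^{4k}\big).
\]
The last step uses $\cosh x\le1+x^2$ for $|x|\le1$. Since $J\delta^{4k+2}\le1$, the second moment is at most $2$ when $u\le c_{k}\delta$. Therefore $n^{*}\ge c_{k}J\delta/\alpha^{2}\ge c_{k}'d^{1-1/(4k+2)}/\alpha^{2}$. Choosing $k$ with $1/(4k+2)\le\epsilon$ completes the proof. \qed

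\end{document}
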